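\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spe}{\mathrm{Spec}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eoe}{\null\hfill$\diamond$}

\title[]{On the plane sets which are\\ pseudospectra of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The boundary of a pseudospectrum of a matrix lies on a real algebraic
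curve. This paper takes up the converse question: which compact plane sets
are, exactly, pseudospectra of finite matrices? A geometric characterisation
is given for regular levels, which include all but finitely many levels of
any matrix, and for all levels if the set has a smooth boundary. Apart from a
local condition on the branches of the curve there is just one obstruction:
the multivalued Schwarz reflection in the curve must not link two different
points lying outside the interior of the set. An algebraic criterion valid at
all levels is also obtained. In particular, the region enclosed by a
non-circular ellipse or Cassini oval is never a pseudospectrum, while the
closure of a bounded quadrature domain always is.
\end{abstract}

\maketitle

\section{Preliminaries} \label{s1}

Let $A\in\C^{n\times n}$ and let $s_n(z)$ be the least singular value of
$z-A$, where $z=x+iy$. By a \emph{pseudospectrum} we mean a set
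\[
  \spe_\delta A=\bigcup_{\|E\|\le\delta}\spe\,(A+E)
  =\{z\in\C: s_n(z)\le\delta\}
\]
with $\delta>0$ and $n$ arbitrary, the norm being Euclidean \cite{tre}.
Boulton and Lancaster \cite[Theorem 3, Lemma 9]{bl}, building on
\cite{blp}, describe the boundary of such a set as a piecewise smooth part
of an algebraic curve, and observe that the corners formed by two
intersecting components are re-entrant. Our purpose is to find out which
curves actually occur.

There is no restriction if an approximate answer is enough. A finite union
of discs of radius $\delta$ is a pseudospectrum, and Pal and Yakubovich
\cite[Theorem 4.1]{py} approximate any finite nested family of bounded domains by
pseudospectra of one nilpotent matrix. For the numerical range the exact
problem was solved by Helton and Spitkovsky \cite{hs}, by means of the
Helton--Vinnikov theorem \cite{hv}. We know of no earlier result of that kind
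for pseudospectra.

\begin{definition} \label{d1}
A point $a$ is \emph{critical} for $A$ if some unit vector $v$ satisfies
$\|(a-A)v\|=s_n(a)$ and $\langle (a-A)v,v\rangle=0$. The level $\delta>0$ is
\emph{regular} if $\partial\spe_\delta A$ contains no critical point.
\end{definition}

These are the resolvent-critical points of Lewis and Pang \cite{lp}. Where
$s_n$ is simple and positive they are the stationary points of \cite{bl}. All but finitely many
levels of $A$ are regular (Lemma~\ref{crit}). Fault points, at
which the multiplicity of $s_n$ jumps, may well occur at a regular level.

For a real polynomial $q(x,y)$ put
\[
   Q(z,w)=q\Big(\frac{z+\bar w}{2},\frac{z-\bar w}{2i}\Big).
\]
Near a nonsingular point of the real curve $q=0$, the equation $Q(z,w)=0$
says that $w$ is the Schwarz reflection of $z$. Given a compact set $K$, we
consider a local and a global condition on $q$.
\begin{itemize}
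\item[(L)] Near each $a\in\partial K$, after a rotation and a translation
taking $a$ to $0$,
\[
   q=u(x,y)\prod_{j=1}^r\big(y-f_j(x)\big),\qquad
   K=\{y\le \max_j f_j(x)\},
\]
where $u$ and the $f_j$ are real analytic, $u(0,0)\ne0$ and $f_j(0)=0$.
\item[(G)] $Q(z,w)\neq0$ whenever $z\ne w$ and neither point lies in the
interior of $K$.
\end{itemize}

\begin{theorem} \label{main}
For a non-empty compact set $K\subset\C$ the following are equivalent.
\begin{itemize}
\item[(a)] $K=\spe_\delta A$ for some matrix $A$ and some regular level
$\delta$ of $A$.
\item[(b)] For every sufficiently small $\delta>0$ there is a matrix $A$ for
which $\delta$ is regular and $K=\spe_\delta A$.
\item[(c)] Some real polynomial $q$ satisfies \textup{(L)} and \textup{(G)}.
\end{itemize}
If \textup{(c)} holds, then it holds for the minimal polynomial of $\partial K$.
\end{theorem}

\begin{corollary} \label{smooth}
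Let $K$ be non-empty and compact, and let each point of $\partial K$ be the
vertex of an open circular sector of angle greater than $\pi/2$ which is
disjoint from $K$. (This is so if $K$ is a region with $C^1$ boundary.) Then
$K$ is a pseudospectrum, at any level, if and only if \textup{(c)} holds.
\end{corollary}

Thus (G) plays for pseudospectra the part played by rigid convexity in
\cite{hv}. Pairs of points with $Q(z,w)=0$ are known to obstruct
representations by sums of Hermitian squares; see Putinar and Scheiderer
\cite{ps} and D'Angelo and Putinar \cite{dp}. Our proof that (G) is necessary
uses a Cauchy--Schwarz argument of the same type. The main work lies in
sufficiency.

Section~\ref{s2} contains the necessary conditions. In Section~\ref{s3} we
characterise the pseudospectra at all levels by the signature of a matrix
polynomial (Theorem~\ref{alg}). Sections~\ref{s4} and~\ref{s5} produce such a
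polynomial from (L) and (G), and Section~\ref{s6} gives further examples.

A \emph{kernel} on an open set $W$ is a matrix function $F(z,w)$ on
$W\times W$ which is holomorphic in $(z,\bar w)$. We abbreviate $F(z,z)$ to
$F(z)$. The kernel is \emph{Hermitian} if $F(w,z)^*=F(z,w)$, and
\emph{positive}, written $F\succeq0$, if all finite sums
$\sum\langle F(z_i,z_j)\xi_i,\xi_j\rangle$ are nonnegative. For a holomorphic
matrix function $G$, the symbol $G^*G$ stands for the positive kernel
$G(w)^*G(z)$. We write $|G|^2$ for this kernel if $G$ is a scalar or a column.
Finally, $\lmin$ denotes the least eigenvalue.

\section{Necessary conditions on the boundary} \label{s2}

In this section $K=\spe_\delta A$ and $T(z)=\delta(z-A)^{-1}$. Note that
$\|T(z)\|\le1$ outside the interior of $K$.

\begin{lemma} \label{nec}
The polynomial $q=\det[(z-A)^*(z-A)-\delta^2]$ satisfies \textup{(G)}. If
$\delta$ is regular, it also satisfies \textup{(L)}.
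\end{lemma}
\begin{proof}
Let $z,w$ lie outside the interior of $K$ and let
$(w-A)^*(z-A)v=\delta^2v$ with $\|v\|=1$. For $u=(z-A)v/\delta$ we have
$T(z)u=v$ and $T(w)^*v=u$. Hence $\|u\|=1$ and $\langle T(w)u,v\rangle=1$,
which forces $T(w)u=v$. Then $(w-A)v=\delta u=(z-A)v$, so $z=w$.

Now let $a\in\partial K$ not be critical, and let $V_0$ be the null space of
$(a-A)^*(a-A)-\delta^2$. The numerical range of the compression of $a-A$ to
$V_0$ is convex and omits $0$. After a rotation it lies in the open upper
half-plane. Centre the coordinates at $a$, and let $\Lambda(x,y)$ be the Schur
complement of $(z-A)^*(z-A)-\delta^2$ acting in $V_0$. It is analytic,
Hermitian for real arguments, and
\[
  \Lambda(0,0)=0,\qquad \partial_y\Lambda(0,0)>0 .
\]
Locally $q$ is a positive multiple of $\det\Lambda$, and the complement of $K$
is given by $\Lambda>0$. For small real $x$ and small non-real $y$ the imaginary
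part of $\Lambda$ is definite. So the Weierstrass polynomial of $\det\Lambda$ has
only real roots $y$ for real $x$. As in Rellich's theorem
\cite[\S II.6.1]{kato}, their Puiseux series then contain no fractional powers,
and the roots are real analytic functions $f_j(x)$. The eigenvalues of
$\Lambda$ increase strictly with $y$, so $\Lambda>0$ if and only if
$y>\max f_j(x)$.
\end{proof}

\begin{lemma} \label{crit}
Only finitely many levels of $A$ fail to be regular. If $a\in\partial K$ is
critical, then
\begin{equation} \label{quad}
   s_n(z)^2\le\delta^2+|z-a|^2 ,
\end{equation}
and $K$ meets every open sector at $a$ of angle greater than $\pi/2$.
\end{lemma}
\begin{proof}
Let $v$ be as in Definition~\ref{d1}. Then $(a,v)$ is a critical point of the
polynomial $\|(z-A)v\|^2$ on the product of $\C$ and the unit sphere. By the
semialgebraic Sard theorem \cite{bcr} there are finitely many critical values
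(compare \cite{lp}). Inequality \eqref{quad} follows by expanding
$\|(z-A)v\|^2$.

Put $u=(a-A)v/\delta$ and $h(z)=\langle T(z)u,v\rangle$. Since $T(a)u=v$ and
$T(a)^*v=u$, we have $h(a)=1$ and $h'(a)=-\langle v,u\rangle/\delta=0$. Also
$h(\infty)=0$, so $h=1+c(z-a)^l+\cdots$ with $c\neq0$ and $l\ge2$. Every open
sector of angle greater than $\pi/2$ therefore contains points where $|h|>1$.
These belong to $K$.
\end{proof}

Lemma~\ref{nec} proves (a)$\Rightarrow$(c) in Theorem~\ref{main}, and
Lemma~\ref{crit} reduces Corollary~\ref{smooth} to that theorem. Since (G)
passes to factors, it must hold for every irreducible curve which contains an
arc of the boundary of a pseudospectrum, regular or not.

\begin{example} \label{ex1}
For the ellipse $\{t+c/t:|t|=1\}$, $0<c<1$, the zeros of $Q$ are $z=t+c/t$,
$\bar w=1/t+ct$. If $t$ is large, $z$ and $w$ are different and both large. So
the boundary of a pseudospectrum contains no arc of a non-circular ellipse.
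Likewise it contains no line segment. Nor can a pseudospectrum have a circular
hole, since reflection takes points near the centre to points near infinity.
\eoe
\end{example}

\begin{example} \label{ex2}
Let $p$ be a polynomial of degree at least two with a simple zero. Then
$Q=p(z)\overline{p(w)}-1$ is irreducible by Eisenstein's criterion. It vanishes
at pairs $z\ne w$ with $p(z)=p(w)$ of modulus one. Hence $\{|p|\le1\}$ is not a
pseudospectrum. This includes the regions bounded by Cassini ovals.
\eoe
\end{example}

\section{Reduction of a matrix polynomial to a block triangular matrix}
\label{s3}

Let $v_l(z)=(1,z,\dots,z^{l-1})^T$. Fix integers $d_1,\dots,d_m\ge1$, and put
$N=\sum d_j$ and $\Psi=\bigoplus_j v_{d_j+1}$. Consider $m\times m$ kernels
\[
   P(z,w)=\Psi(w)^*\,\widehat P\,\Psi(z),
\]
where the \emph{coefficient matrix} $\widehat P$ is Hermitian of order $N+m$.
Let $P(\infty)$ be the matrix whose $(i,j)$ entry is the coefficient of
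$\bar w^{d_i}z^{d_j}$ in $P_{ij}$. Set
\[
   Z(P)=\{z\in\C\cup\{\infty\}: P(z)\ \text{is not positive definite}\}.
\]

\begin{definition}
$P$ is \emph{admissible} if $\widehat P$ has at least $N$ negative eigenvalues.
\end{definition}

A M\"obius substitution in $z$ and $w$, followed by clearing denominators,
changes $\widehat P$ by a congruence. So the class of sets $Z(P)$ with $P$
admissible is M\"obius invariant.

\begin{theorem} \label{alg}
A set $K\subset\C$ is a pseudospectrum if and only if $K=Z(P)$ for an
admissible $P$. In this case, for every sufficiently small $\delta>0$ there is
a matrix $A$ with $K=\spe_\delta A$ such that, on each bounded subset of
$\C\setminus K$ and for some $c>0$,
\begin{equation} \label{grow}
   s_n(z)^2-\delta^2\ge c\,\lmin P(z).
\end{equation}
\end{theorem}

Necessity is clear, because $(w-A)^*(z-A)-\delta^2$ is admissible. The rest
follows by combining the next two lemmas.

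\begin{lemma} \label{lin}
Let $P$ be admissible with $P(\infty)>0$. There are square matrices $B$ and
$H>0$ such that
\begin{equation} \label{pencil}
   L(z)=(z-B)^*(z-B)-H
\end{equation}
is positive definite exactly where $P(z)$ is. On bounded subsets of that
region, $\lmin L\ge c\,\lmin P$ with $c>0$.
\end{lemma}
\begin{proof}
Put $d=\max d_j$, $\Phi=\bigoplus_j v_{d_j}$, $v=v_d(\bar w)$ and
$V=\Phi(z)\otimes v$. Label the coordinates of $\C^N$ as $x_{j,i}$,
$0\le i<d_j$, and define linear pencils by
\begin{gather*}
  \Psi_1(z)x=(x_{j,0},zx_{j,0},\dots,zx_{j,d_j-1})_j ,\qquad
  R(z)x=(zx_{j,i}-x_{j,i+1})_{j,\;i<d_j-1},\\
  R'(\bar w)y=(\bar wy_i-y_{i+1})_{i<d-1}\qquad(y\in\C^d).
\end{gather*}
Then $\Psi_1\Phi=\Psi$, $\ker R=\operatorname{ran}\Phi$ and $\ker R'=\C v$. The
pencil $R$ has a polynomial right inverse, and its leading coefficient has full
row rank. Let
\[
  R_1=R\otimes I_d,\qquad R_2=I_N\otimes R',\qquad
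  L^0=\Psi_1(w)^*\widehat P\,\Psi_1(z)\otimes I_d .
\]

Every power of $\bar w$ below $d$ is the product of a power below $d_j$ and a
power not exceeding $d-d_j$. So there is a polynomial matrix $E(\bar w)$, with
$j$th column of degree at most $d-d_j$, such that
$(\Phi(w)^*\otimes I)E=I_m\otimes v$. Then $\Phi(w)^*\otimes I$ annihilates
$L^0V-EP$, and hence
\[
    L^0V-EP=R_1(w)^*X
\]
with $X$ polynomial. The left side has degree at most $d$ in $\bar w$, so $X$
has degree at most $d-1$ in $\bar w$. Its $j$th column has degree at most $d_j$
in $z$. Therefore $X=Y(z)V$ for a linear pencil $Y$. For $\eps,t>0$ define
\[
  L=L^0-R_1(w)^*Y(z)-Y(w)^*R_1(z)+\eps R_2(\bar z)^*R_2(\bar w)
     +tR_1(w)^*R_1(z).
\]
This is a Hermitian kernel of order $Nd$, of degree one in each variable, and
$LV=EP$. For $w=z$ we get $V^*LV=\|v\|^2P$. Thus $L(z)>0$ implies $P(z)>0$.

The coefficient matrix $\widehat L$ is a form in pairs $(x,x')$, where $x'$
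stands for $zx$. On the subspace defined by the linear relations $R_1=0$, the
map $\Psi_1\otimes I$ is a bijection onto $\C^{N+m}\otimes\C^d$. There
$\widehat L$ is independent of $t$ and equals $\widehat P\otimes I+O(\eps)$. Fix
$\eps$ so small that $\widehat L$ has at least $Nd$ negative eigenvalues for
all $t$.

On the null space of the leading coefficient of $R_1$, the form $L(\infty)$ is
at least $P(\infty)\otimes I>0$. So $L(\infty)>0$ for some $t=t_0$. Since $L(z)$
increases with $t$, there is $r_0$ such that $L(z)>0$ for $|z|\ge r_0$ and
$t\ge t_0$.

Now let $|z|\le r_0$ and $P(z)>0$. Write a vector as $x_1+x_2$, where
$x_2\perp\ker R_1(z)$ and
\[
   x_1=(\Phi\otimes I)(\xi\otimes v+\xi'),\qquad \xi'\in\C^m\otimes v^\perp .
\]
With positive constants independent of $z$ and $t$,
\begin{gather*}
  \langle Lx_1,x_1\rangle\ge\langle P\xi,\xi\rangle+c\|\xi'\|^2,\qquad
  \langle Lx_2,x_2\rangle\ge(ct-C)\|x_2\|^2,\\
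  \|Lx_1\|^2\le C\big(\|P\xi\|^2+\|\xi'\|^2\big)
     \le C'\big(\langle P\xi,\xi\rangle+c\|\xi'\|^2\big).
\end{gather*}
The last line uses $LV=EP$ and $R_1x_1=0$. For one sufficiently large $t$ it
follows that
\[
  \langle L(x_1+x_2),x_1+x_2\rangle\ge
  \tfrac12\big(\langle P\xi,\xi\rangle+c\|\xi'\|^2\big)+\|x_2\|^2 ,
\]
which gives positivity and the stated bound.

After a constant congruence $L(\infty)=I$, so that $L$ has the form
\eqref{pencil}. Then $\widehat L$ is congruent to $I\oplus(-H)$, and the count
of negative eigenvalues shows that $H>0$.
\end{proof}

\begin{lemma} \label{double}
Let $L$ be as in \eqref{pencil}, let $0<\delta^2<\lmin H$, and put
$D=(H-\delta^2)^{1/2}$ and
\[
   A=\begin{pmatrix} B^T\otimes I&\delta^{-1}D^T\otimes D\\
                     0&I\otimes B\end{pmatrix}.
\]
Then $\spe_\delta A=Z(L)$. On bounded subsets of the complement,
$s_n^2-\delta^2\ge c\,\lmin L$ with $c>0$.
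\end{lemma}
\begin{proof}
Let $Z_1,Z_2$ be the diagonal blocks of $z-A$ and let $M$ be the upper right
block of $A$. Put $L_0=(z-B)^*(z-B)-\delta^2=L+D^2$. Then
\[
   Z_1Z_1^*-\delta^2=L_0^T\otimes I,\qquad Z_2^*Z_2-\delta^2=I\otimes L_0 .
\]
The leading block $Z_1^*Z_1-\delta^2$ of $(z-A)^*(z-A)-\delta^2$ is positive
definite if and only if $L_0>0$. In that case its Schur complement is
\[
  Z_2^*Z_2-\delta^2-\delta^2M^*(Z_1Z_1^*-\delta^2)^{-1}M
  =(I\otimes D)\big[I\otimes F-(F^{-1})^T\otimes I\big](I\otimes D),
\]
where $F=D^{-1}L_0D^{-1}=I+D^{-1}LD^{-1}$. The least eigenvalue of the matrix in
brackets is $\lmin F-1/\lmin F$. It is positive if and only if $L>0$, and it is
then at least $\lmin L/\|D\|^2$. Since $L_0\ge D^2$ where $L>0$, the triangular
factors in this block elimination are bounded on bounded sets.
\end{proof}

\begin{corollary}
A pseudospectrum at level $\delta$ is also a pseudospectrum at every smaller
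positive level. Its image under a M\"obius map with pole outside it is a
pseudospectrum. The closure of every bounded quadrature domain is a
pseudospectrum.
\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{double} with $H$ a multiple of $I$, and the
second follows from Theorem~\ref{alg}. The closure of a bounded quadrature
domain of order $d$ has the form $\{|p_d|^2\le\sum_{j<d}|p_j|^2\}$, where $p_j$
is a polynomial of degree exactly $j$; see \cite{gp} and \cite[\S3]{gt}. The
kernel $|p_d|^2-\sum_{j<d}|p_j|^2$ is admissible.
\end{proof}

\section{A kernel with poles on the boundary} \label{s4}

From now on we assume (L) and (G). Every irreducible factor of $q$ over $\C$ which
vanishes somewhere on $\partial K$ contains one of the branches in (L), so it
can be taken real. The product of the distinct factors which vanish on
infinite subsets of $\partial K$ is the minimal polynomial of $\partial K$. It
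satisfies (G). It also satisfies (L), because its branches still cover the graph
of $\max f_j$. We replace $q$ by this polynomial. The $f_j$ at each point are
then distinct.

It is convenient to apply the map $z\mapsto1/(z-z_0)$, with $z_0$ in the
interior of $K$, and to clear denominators in $Q$. We keep the same letters.
Now $\infty$ is interior to $K$, and the complement $\Omega$ of $K$ is bounded
and contains $0$. Condition (L) is preserved. Moreover,
\begin{equation} \label{zeros}
  \{(z,w)\in\Ob\times\Ob:Q(z,w)=0\}=\{(a,a):a\in\partial\Omega\}.
\end{equation}
Indeed, by (G) any other zero has one coordinate in $\Omega$. Neither $z$ nor
$\bar w$ is constant on a branch of the curve through it. By the open mapping
theorem, that branch contains points with $z\neq w$ both in
$\Omega\setminus\{0\}$, contrary to (G).

Let $\Sigma\ni\infty$ consist of one point from each of the finitely many
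components of the interior of $K$. Let $\cR$ be the algebra of rational
functions with poles in $\Sigma$, and let $\cP$ be the span of the kernels
$\overline{g(w)}f(z)$ with $f,g\in\cR$.

\begin{lemma} \label{polar}
There is a real symmetric polynomial matrix $\cM(x,y)$ such that near each
$a\in\partial\Omega$, in the coordinates of \textup{(L)},
\begin{equation} \label{local}
   \cM/q=\Theta(x)\Lambda^{-1}\Theta(x)^T+\cH(x,y),\qquad
   \Lambda=\operatorname{diag}\,[\,y-f_j(x)\,].
\end{equation}
Here $\Theta$ and $\cH$ are real analytic and $\Theta(0)$ has independent columns.
\end{lemma}
\begin{proof}
Elements of the normalisation of $\R[x,y]/(q)$ are analytic on each branch
$y=f_j(x)$, and different branches through $a$ give different real points of
the normalisation. Only finitely many $a$ have more than one branch. By the
Chinese remainder theorem there is a column $\phi$ of such elements, with first
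entry $1$, whose values at the points over each of these $a$ are independent.
Let $\phi_j(x)$ be its restriction to the $j$th branch.

By a partition of unity and the Weierstrass approximation theorem, there is a
polynomial vector field $\mathcal V$ with $\mathcal V(y-f_j)>0$ at $a$ for all
$a$ and $j$. On the $j$th branch $\mathcal Vq=c_j(x)\,\partial_yq$ with
$c_j>0$. So $(\mathcal Vq)\phi\phi^T$ is the restriction to the curve of the
analytic germ
\[
    q\sum_j\frac{c_j\phi_j\phi_j^T}{y-f_j}.
\]
A rational function on the curve which is the restriction of an analytic germ
is regular at that point, since the analytic local ring is faithfully flat over
the algebraic one. Taking a sum of squares of local denominators, we find a
polynomial $h$, positive on $\partial\Omega$, such that
$h(\mathcal Vq)\phi\phi^T$ agrees on the curve with a symmetric polynomial
matrix $\cM$. Then \eqref{local} holds with the columns
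$(hc_j)^{1/2}\phi_j$.
\end{proof}

We regard $\cM$ as a Hermitian kernel, in the same way as $q$. For a Hermitian
$k\in\cP$ and small $\eps\ge0$ put
\begin{equation} \label{S}
    S=\cM/Q+kI,\qquad S_\eps=S(I+\eps S)^{-1}.
\end{equation}
The next lemma says that the singular part of $S_\eps$ is a positive kernel. It
will be essential that $W$ and $\Delta$ do not depend on $k$.

\begin{lemma} \label{rep}
There are a neighbourhood $W$ of $\Ob$ and a Hermitian kernel $\Delta$ on $W$
with the following property. For every Hermitian $k\in\cP$ and all sufficiently
small $\eps>0$, the rational function $S_\eps$ is holomorphic near
$\Ob\times\Ob$, and there
\[
    S_\eps=\cC_\eps+\Delta+kI+E_\eps .
\]
Here $\cC_\eps$ is a positive kernel on a neighbourhood of $\Ob$, and $E_\eps$
is a Hermitian kernel on $W$ which tends to zero uniformly as $\eps\to0$.
\end{lemma}
\begin{proof}
\emph{The measure.} Near $a\in\partial\Omega$ we use the coordinates of (L) and
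allow complex $x,y$, so that $z=x+iy$ and $\bar w=x-iy$. A \emph{box} is a small
set $|x|\le\eta$, $|y|\le\eta'$ in which \eqref{local} holds, $\Theta$ is
injective, $|f_j|<\eta'/2$, and the functions $x\pm if_j(x)$ vanish only at
$x=0$. Boxes are chosen independently of $k$. Absorb $kI$ into $\cH$ and put
$J=(I+\eps\cH)^{-1}$. The Woodbury identity gives
\[
   S_\eps=\cH J+J\Theta\Lambda_\eps^{-1}\Theta^TJ,\qquad
   \Lambda_\eps=\Lambda+\eps\,\Theta^TJ\Theta .
\]
The poles lie within $O(\eps)$ of the graphs of the $f_j$. Let $\Pi(x,y)$ be
the sum of the principal parts of $S_\eps(x,\cdot)$ in the box. It is rational
in $y$. By Cauchy's formula, $S_\eps-\Pi$ is holomorphic in the box, and $\Pi$
is holomorphic at any fixed distance from the graphs, with bounds uniform in
small $\eps$.

For real arguments $\Lambda_\eps$ is Hermitian, and
$\partial_y\Lambda_\eps=I+O(\eps)$. So for real $x$ and non-real $y$ we have
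$\im\Lambda_\eps/\im y\ge\frac12$. Consequently, for real $x$,
\[
    \Pi(x,y)=\sum_j\frac{M_j(x)}{y-y_j(x)},\qquad y_j(x)\in\R,\quad M_j(x)\ge0 .
\]
Let $\nu_\eps$ be the positive matrix measure $\sum_jM_j(x)\,dx$ on the graphs
of the $y_j$. Along smooth arcs of poles it is arc length times the residue in
the normal direction, so the definitions agree where boxes overlap. If
$\eps>0$, then $\Lambda_\eps>0$ at the points of $\Ob$, and the support of
$\nu_\eps$ misses $\Ob$. The measure $\nu_0$ is independent of $k$, and its support misses
$\Omega$. The moments $\sum_jy_j^lM_j$ are contour integrals of $y^lS_\eps$ over
$|y|=\eta'$, so $\nu_\eps\to\nu_0$ weakly.

Fix a continuous function $\chi\ge0$, equal to $1$ near $\partial\Omega$ and
supported inside finitely many boxes. The kernel
\[
   \cC_\eps(z,w)=\frac1\pi\int
   \frac{\chi(\zeta)\,d\nu_\eps(\zeta)}{(\zeta-z)(\bar\zeta-\bar w)}
\]
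is positive off the support of $\chi\nu_\eps$.

\emph{Continuation.} We claim that each point of $\Ob\times\Ob$ has a
neighbourhood, independent of $k$ and $\eps$, to which
$\Delta_\eps=S_\eps-\cC_\eps$ extends holomorphically from
$\Omega\times\Omega$, with a bound uniform in small $\eps\ge0$. This is clear
at points of $\Omega\times\Omega$.

Take a box at $a$ in which $\chi=1$. By partial fractions, its contribution to
$\cC_\eps$ is
\begin{equation} \label{box}
   \frac i\pi\int_{-\eta}^{\eta}\frac{F_1(x)-F_2(x)}{2x-z-\bar w}\,dx,
\end{equation}
where $F_1(x)=\Pi(x,i(x-z))$ and $F_2(x)=\Pi(x,i(\bar w-x))$. Let $\Gamma_+$ and
$\Gamma_-$ be the upper and lower semicircles from $-\eta$ to $\eta$. For small
$s>0$ the equation $x+if_j(x)=is$ has one root in $|x|\le\eta$, and this root
lies in the upper half-disc. So if $z$ is close to $is$ and $\eps$ is small,
$F_1$ is holomorphic on the closed lower half-disc. In the same way $F_2$ is
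holomorphic on the closed upper half-disc if $w$ is close to $is$.

Choose such $z,w$ with $\im z>\im w$. Put $x_0=(z+\bar w)/2$ and
$y_0=(z-\bar w)/2i$, so that $\im x_0>0$ and $F_2(x_0)=\Pi(x_0,y_0)$. By the
residue theorem \eqref{box} equals
\[
   \Pi(x_0,y_0)+\frac i\pi\int_{\Gamma_-}\frac{F_1(x)\,dx}{2x-z-\bar w}
   -\frac i\pi\int_{\Gamma_+}\frac{F_2(x)\,dx}{2x-z-\bar w}.
\]
Since $x\pm if_j(x)\ne0$ on $|x|=\eta$, these two integrals are holomorphic and
uniformly bounded in a fixed neighbourhood of $(a,a)$. So is
$S_\eps-\Pi$, and so is the contribution to $\cC_\eps$ from outside the box.
As $\Omega$ is locally connected at its boundary, the identity theorem proves
the claim at $(a,a)$.

Next consider $(a,w_1)$ with $a\neq w_1\in\Ob$. By \eqref{zeros}, $S_\eps$ is
holomorphic and uniformly bounded near this point. Take a box at $a$ which is
small compared with $|w_1-a|$. For $w$ near $w_1$, the function $F_2$ and the
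reciprocal of the denominator in \eqref{box} are holomorphic on $|x|\le\eta$.
The path can therefore be replaced by $\Gamma_-$, which gives the extension in $z$.
If $w_1\in\partial\Omega$, a box at $w_1$ is treated symmetrically, and the
rest of the measure contributes a holomorphic term. The claim follows.

\emph{Conclusion.} By compactness the extensions fit together on
$W\times W$, for a neighbourhood $W$ of $\Ob$ independent of $k$. On
$\Omega\times\Omega$ we have $\Delta_\eps\to\Delta_0$ pointwise. By Vitali's
theorem the convergence is uniform on $W\times W$ after a fixed shrinking of
$W$. Finally $\Delta_0=\Delta+kI$, where $\Delta=\cM/Q-\cC_0$.
\end{proof}

\section{Construction of the matrix} \label{s5}

The kernel $(I+\eps S)^{-1}=I-\eps S_\eps$ will be seen to be positive definite
on $\Omega$ and singular on $\partial\Omega$. To reach an admissible polynomial,
we must make the subtracted term positive and then replace it by a finite
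expression, without moving the curve. The errors in both steps will be absorbed
by multiples of $Q^2$.

Let $W$ be any bounded neighbourhood of $\Ob$ whose closure misses $\Sigma$.
There is $b\in\cR$, with a pole at each point of $\Sigma$, such that
\[
     |b|<1\ \text{ on }\Ob,\qquad |b|>2\ \text{ outside }W .
\]
This is a form of Hilbert's lemniscate theorem \cite{walsh}, and we recall the
proof. Let $g$ be zero on $\Ob$, and equal in each component of the interior of
$K$ to the Green function with pole in $\Sigma$. Up to a constant,
\[
   g(z)=\int\log|z-\zeta|\,d\mu(\zeta)
        -\sum_{\sigma\in\Sigma\setminus\{\infty\}}\log|z-\sigma|,
\]
with $\mu\ge0$ on $\partial\Omega$ of mass $\#\Sigma$. Approximating $\mu$ weakly by point
masses of size $1/l$ gives $b_l\in\cR$ for which $l^{-1}\log|b_l|-g$ tends to
zero uniformly outside $W$ and has upper limit at most zero, uniformly on
$\Ob$. As $g$ has a positive minimum outside $W$, a multiple of some $b_l$
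will do.

Write $b=p/s$ in lowest terms, so that $d=\deg p>\deg s$. Put $e=v_d/s$, with
entries $e_i$, and
\[
   \cR_N=\{f/s^N: f\ \text{a polynomial},\ \deg f<Nd\}.
\]
These spaces increase to $\cR$, and the $e_ib^l$ with $l<N$ form a basis of
$\cR_N$. Let $\cP_N$ be the corresponding subspace of $\cP$. Define
\[
    \beta=|b|^2+\tau|e|^2,\qquad \rho=1-\beta ,
\]
with $\tau>0$ so small that $\rho(z)>0$ on $\Ob$. On the set $\{\rho>0\}$ the
kernel $1/\rho=\sum\beta^l$ is positive. For a kernel $F$ on $W$, let $\|F\|$ be
the maximum of its norm on $\{|b|\le3/2\}^2$.

\begin{lemma} \label{absorb}
There are a basis $u_1,u_2,\dots$ of $\cR$, whose first $Nd$ members span
$\cR_N$ for each $N$, and Hermitian $k,h\in\cP$, with the following properties.
Put
\[
   U_N=\sum_{j\le Nd}|u_j|^2,\qquad U=\sum_j|u_j|^2,\qquad T=k+Q^2h/\rho .
\]
\begin{itemize}
\item[(a)] Every Hermitian kernel $F$ on $W$ has an expansion
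$\sum F_{jl}\overline{u_l(w)}u_j(z)$, convergent in $\|\cdot\|$, with
$\sum\|F_{jl}\|\le C\|F\|$. For entries in $\cP$ this is the finite expansion in
the basis. If $F\succeq0$, its square partial sums are positive.
\item[(b)] For all large $N$ we have $T=T_N+|G_N|^2/\rho$, where $T_N\in\cP_N$,
the column $G_N$ has entries in $\cR_N$, and
\[
    T_N\succeq U_{N-1},\qquad T_N+|G_N|^2\succeq U_N .
\]
\end{itemize}
In particular, on $\{\rho>0\}$ we have $T\succeq U$ and $F\succeq-C\|F\|\,UI$.
\end{lemma}
\begin{proof}
Every irreducible factor of $Q$ vanishes at a point of $\partial\Omega$, where
$\rho\neq0$. So $Q$ and $\rho$ have finitely many common zeros $(z_0,w_0)$ in
$(\C\setminus\Sigma)^2$. To each we attach a kernel vanishing there. If
$z_0\ne w_0$, take $1+|g|^2$ with $g$ linear, $g(z_0)=1$ and $g(w_0)=-1$. If
$z_0=w_0$, take $|b-b(z_0)|^2$, and note that $|b(z_0)|\le1$. By the
Nullstellensatz a power of the product of these kernels lies in the ideal of
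$\cP$ generated by $Q^2$ and $\rho$. Thus
\begin{equation} \label{null}
    |e|^2|\alpha(b)|^2(1+\gamma)=Q^2h+\rho k_0 .
\end{equation}
Here $\gamma$ is a finite sum of squares $|f|^2$ with $f\in\cR$, and $\alpha$ is
a monic polynomial, of degree $\ell$ say, with zeros in the closed unit disc.
We can take $h,k_0\in\cP$ Hermitian.

Let $\pi_l(t)=t^l$ for $l<\ell$ and $\pi_l(t)=t^{l-\ell}\alpha(t)$ for
$l\ge\ell$. Let the $u_j$ be the functions $e_i\pi_l(b)$, in order of increasing
$l$.

Part (a) rests on the classical Jacobi series \cite{walsh}. We have
\[
    \frac{b(\zeta)-b(z)}{\zeta-z}=\sum_ie_i(z)\tilde e_i(\zeta)
\]
with $\tilde e_i\in\cR$. For $\varphi$ holomorphic in $W$ and $3/2\le r\le2$,
Cauchy's formula gives $\varphi=\sum e_i\varphi_i(b)$ on $\{|b|<r\}$, where
\[
   \varphi_i(t)=\frac1{2\pi i}\int_{|b|=r}
   \frac{\varphi(\zeta)\tilde e_i(\zeta)}{b(\zeta)-t}\,d\zeta .
\]
The $\varphi_i$ are unique, as is seen by evaluating on a generic fibre of $b$.
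Their Taylor coefficients are $O(r^{-l}\max_{|b|=r}|\varphi|)$. The same holds
for their coefficients with respect to the $\pi_l$, because the zeros of
$\alpha$ lie in the closed unit disc. Apply this in both variables. The choice
$r=2$ gives convergence and $r=3/2$ gives the bound. The coefficients are
integrals against measures, so a positive kernel has a positive semidefinite
matrix $(F_{jl})$.

For (b), put $k=k_0+U_\ell$. By \eqref{null},
$T=U_\ell+|e|^2|\alpha(b)|^2(1+\gamma)/\rho$. Let $N=L+\ell+1$ and use
$1/\rho=\sum_{l<L}\beta^l+\beta^L/\rho$. We obtain the decomposition with
\[
   T_N=U_\ell+|e|^2|\alpha(b)|^2\sum_{l<L}\beta^l,\qquad
   |G_N|^2=|e|^2|\alpha(b)|^2(\beta^L+\gamma).
\]
For large $L$ the entries of $G_N$ lie in $\cR_N$. The two inequalities follow
from $\beta^l\succeq|b|^{2l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It remains to show that (c) implies (b).

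\emph{Step 1: a positive kernel.} Take $W$ and $\Delta$ from Lemma~\ref{rep},
shrinking $W$ so that Lemma~\ref{absorb} applies. Mark the objects of that
lemma with a prime. Put $\kappa=C'\|\Delta\|'+2$ and choose $k=\kappa k'$ in
\eqref{S}. Let
\[
   P_0=(I+\eps S)^{-1}=I-\eps S_\eps,\qquad
   P_1=P_0-\eps\kappa\,\frac{Q^2h'}{\rho'}\,I .
\]
For small $\eps>0$ we have $C'\|E_\eps\|'\le1$, and hence
\begin{equation} \label{pos}
   I-P_1=\eps\,(\cC_\eps+\Delta+E_\eps+\kappa T'I)\succeq\eps\,U'I
\end{equation}
on a neighbourhood $W_1$ of $\Ob$. The rational kernel $P_1$ is holomorphic near
$\Ob\times\Ob$. So $P_1=M/D$, where $M$ and the scalar $D$ are Hermitian
polynomial kernels and, after shrinking $W_1$, $D$ has no zeros on
$W_1\times W_1$.

\emph{Step 2: truncation.} Apply Lemma~\ref{absorb} to $W_1$. From here on, the
unprimed symbols $b$, $s$, $d$, $\rho$, $h$, $T$, $U_N$ and $\|\cdot\|$ refer to this
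second application, and its kernel $k$ is denoted by $k_1$. As $k_1$ is a
kernel on $W$, it is dominated by a multiple of $U'$. So \eqref{pos} gives
\[
    F=I-P_1-\theta k_1I\succeq0\quad\text{on } W_1
\]
for small $\theta>0$. Let $F_l$ and $g_l$ be the square partial sums of $F$ and
$1/D$. Then $F_l\succeq0$, and
\[
    E=I-g_lM-\theta k_1I-F_l
\]
has entries in $\cP$ and satisfies $\|E\|\to0$ as $l\to\infty$. Take $l$ so
large that $C\|E\|\le\theta/2$, and define
\[
    P=g_lM-\theta\,\frac{Q^2h}{\rho}\,I=I-F_l-E-\theta TI .
\]
Choose $N\ge2$ so large that Lemma~\ref{absorb}(b) applies and the entries of
$E$ and $F_l$ lie in $\cP_N$. Then $E\succeq-\frac\theta2U_NI$. With
$\Gamma=F_l+E+\theta T_NI$ and $G=\theta^{1/2}G_N\otimes I$ we obtain
\begin{equation} \label{strict}
    P=I-\Gamma-G^*G/\rho,\qquad \Gamma+G^*G\succeq\tfrac\theta2\,U_NI .
\end{equation}

\emph{Step 3: an admissible polynomial.} The kernel $P$ is a Schur complement
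in
\[
   \begin{pmatrix}I-\Gamma&G(w)^*\\G(z)&\rho I\end{pmatrix}
   =\begin{pmatrix}I&0\\G(w)&I\end{pmatrix}^{\!*}
    \begin{pmatrix}I&0\\G(z)&I\end{pmatrix}
   -\begin{pmatrix}\Gamma+G^*G&0\\0&\beta I\end{pmatrix}.
\]
Multiply the two block columns by $s(z)^N$ and $s(z)$, and the two block rows by
$\overline{s(w)}^N$ and $\overline{s(w)}$. The result is a polynomial kernel
$\widetilde P$ with degrees $Nd-1$ in the first block and $d$ in the second. The
first term on the right has a positive semidefinite coefficient matrix, of rank
at most the order of $\widetilde P$. The subtracted term has a positive definite
coefficient matrix. In the first block this follows from \eqref{strict}. In the
second it holds because $sb$ and the $se_i$ span the polynomials of degree at
most $d$. Hence $\widetilde P$ is admissible. Near $\Ob$, $\widetilde P(z)$ is
congruent to $P(z)\oplus\rho(z)I$, and $\rho(z)>0$.

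\emph{Step 4: the set where $P$ is positive definite.} Now let $w=z$. By
\eqref{zeros} and \eqref{local}, $S$ is bounded below on $\Omega$. So $P_0>0$ on
$\Omega$ if $\eps$ is small. In the coordinates at $a\in\partial\Omega$ we have
$\|S(0,y)\|=O(1/y)$, and therefore $\lmin P_0(0,y)\ge cy$ for small $y>0$.

At a point of $K$ near $a$ with $q\ne0$, some $y-f_j(x)$ is negative. Choose a
bounded vector $\xi$ such that $\Theta^T\xi$ is the $j$th unit vector. Then
$\langle S\xi,\xi\rangle=(y-f_j(x))^{-1}+O(1)$, so $P_0$ is not positive
definite there if the point is close enough to $a$. By continuity, $P_0$ fails
to be positive definite on all of $K$ near $\partial\Omega$.

These properties pass to $P$. Indeed, $P=gP_0+q^2fI$ with the real scalars
$g=g_lD$ and $f=-g\eps\kappa h'/\rho'-\theta h/\rho$. Thus
\[
    P=P_0X,\qquad X=gI+qf\,\big(qI+\eps(\cM+\kappa qk'I)\big).
\]
The Hermitian matrix $X$ commutes with $P_0$. Taking first $\eps$ small, then
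$\theta$ small, and then $l$ large, we make $X>\frac12I$ on $\Ob$, and hence
near $\Ob$.

\emph{Step 5: conclusion.} We have shown that
$K\cap\mathcal U\subset Z(\widetilde P)\subset K$ for an open neighbourhood
$\mathcal U$ of $\partial K$. Also $\lmin\widetilde P(z)\ge c|z-a|$ along an arc
entering $\Omega$ from any $a\in\partial K$. Undo the inversion made in
Section~\ref{s4}. For all small $\delta$, Theorem~\ref{alg} gives $A_1$ with
\[
     K\cap\mathcal U\subset\spe_\delta A_1\subset K .
\]
For small $\delta$ the compact set $K\setminus\mathcal U$ is covered by finitely
many closed discs of radius $\delta$ lying in the interior of $K$. Let $A_2$ be
the diagonal matrix of their centres. Then $A=A_1\oplus A_2$ has
$\spe_\delta A=K$. By \eqref{grow}, inequality \eqref{quad} fails at every
$a\in\partial K$. So $\delta$ is a regular level of $A$.
\end{proof}

\section{Curves of small degree} \label{s6}

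The first example shows that two nearly circular ovals can be told apart by the
non-real points of their curves.

\begin{example} \label{ex3}
Let $\mu>0$ and
\[
    q=(|z|^2-1)(|z|^2+\mu)+r,\qquad K=\{q\le0\},
\]
where $r$ is a real polynomial of degree at most two in each of $z$ and
$\bar z$, with sufficiently small coefficients. Then $K$ is close to the unit
disc and (L) holds.

Suppose that $\mu<1$. For $r=0$, the only zeros of $Q$ with $|z|,|w|\ge1$,
infinity included, are the points $z=w$ of the unit circle. So after the
perturbation, the zeros with $z$ and $w$ outside the interior of $K$ lie on the
graph of the local Schwarz reflection in $\partial K$. This reflection exchanges
the two sides of $\partial K$. Hence (G) holds, and $K$ is a pseudospectrum for
\emph{every} small $r$. Pseudospectra of $2\times2$ matrices, such as the spiric
sections of \cite[Example 3]{bl}, have a centre of symmetry, and most of these
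sets do not. In contrast with \cite{hv}, the order of the matrix must then
exceed the degree of $Q$ in $z$.

If $\mu>1$, then $Q$ has zeros near $z=\sqrt\mu$, $w=-\sqrt\mu$. Whenever $Q$ is
irreducible, $K$ is not a pseudospectrum of a matrix of any order.
\eoe
\end{example}

\begin{example} \label{ex4}
Let $K$ be the image of the closed unit disc under $f(t)=t+ct^2$, where
$c>1/2$. It is bounded by the outer loop of a lima\c{c}on. The zeros of $Q$ are
$z=f(t)$, $w=f(1/\bar t)$. If $|t|\neq1$, one of these points is interior to
$K$, and if $|t|=1$ they coincide. So (G) holds.

The derivative $f'$ does not vanish on the unit circle. The only double point on
$\partial K$ is $-c$, attained at the two points of the circle with
$\mathrm{Re}\,t=-1/(2c)$. There both outer normals $tf'(t)=-2c-t$ have negative
real part, so (L) holds. Thus $K$ is a pseudospectrum at a regular level, with a
re-entrant corner at which one irreducible curve crosses itself.
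\eoe
\end{example}

Two questions are left open. Our construction gives no useful bound for the
order of $A$. Also, at the finitely many non-regular levels of a matrix we have
the necessary condition (G) and the algebraic criterion of Theorem~\ref{alg},
but no geometric description of the singular points which can occur.

\end{document}
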